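\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\diag}{\operatorname{diag}}
\title{Back-propagation with unpaired neurons and Hebbian updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Hebbian updates allow a deep nonlinear network to compute the gradient of its own loss, to any prescribed accuracy, when no neuron emits both a feedforward and an error signal, no error neuron is matched to a feedforward neuron, and no two neurons are reciprocally connected. Each layer contains two populations with independently drawn parameters and no connections between them. One projects up the hierarchy and the other projects down. With small initial weights and weak neuronal noise, the feedback signals agree with back-propagation in every layer and at each of $N$ training steps, for any training sequence, with width and fan-in of order $N\log N$. The result covers the saturated linearity and the hinge loss, and assumes nothing about the stability of learning. For initial weights of the standard size, a network of polynomial size computes the gradient once weight decay has removed them. Noise is essential: without it the computation can fail after logarithmically many steps. With noise, the number of steps we guarantee is optimal under our hypotheses up to a logarithmic factor. The proofs use a compression argument from adaptive data analysis to show that the two populations remain statistically alike.
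\end{abstract}

\section{Introduction}

Deep networks are useful models of cortical processing, but it is unclear whether the cortex could train them. Back-propagation sends errors down the hierarchy through the transposes of the feedforward matrices, and a feedback synapse has no access to the strength of a feedforward synapse. A simple answer, proposed in \cite{zipser,kp}, is to give the two synapses the same Hebbian increment. Amit \cite{amit} showed experimentally that this works in deep networks even when the two sets of weights are initialized independently, and called the method updated random feedback (URFB). With weight decay the initial difference disappears, and the method matches back-propagation on ImageNet \cite{akrout}.

The explanation of these results rests on two kinds of pairing. First, every feedforward synapse needs a reciprocal synapse that undergoes the same update. Second, the error of every unit must be transmitted on behalf of that same unit. Either the unit emits both its activity and its error, or it has a dedicated error neuron. URFB takes the first option. The error overwrites the activity, and the tight timing that this requires is one of the main problems left open in \cite{amit}, along with the symmetry of the update rule. The dilemma is stated in \cite[Appendix C]{akrout}, which suggests that something weaker than one-to-one wiring might suffice. The question matters because the feedforward and feedback projections of visual cortex arise largely from different neurons \cite{berez,markov}.

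One experiment in \cite{amit} indicates that pairing is not the real explanation. Half of the feedforward and half of the feedback connections were deleted independently, so that many synapses lost their partners, and the network continued to learn.

The main contribution of this paper is a proof that neither kind of pairing is needed. Every layer is divided into \emph{forward units}, which emit only their activity, and \emph{feedback units}, which emit only their error. All units receive both kinds of input, and all synapses are Hebbian. A feedback unit has no effect on the output of the network and no connection to the forward units of its layer. Nevertheless, the feedback units together deliver to the forward units below them the errors that back-propagation would compute.

The reason is that a Hebbian matrix sees its presynaptic population only through the overlaps of present and past activity patterns. A second population with the same statistics has the same overlaps. The difficulty is to show that the statistics remain the same. The two populations play different roles, their inputs depend on their own past outputs, and learning can amplify small differences exponentially. The usual comparison with an infinitely wide network gives a width that is exponential in the training time. We show that weak noise reduces the requirement to nearly linear in the number of steps.

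Section \ref{rel} reviews related work and section \ref{alg} defines the algorithm. Section \ref{theory} reduces its analysis to a statement on overlaps and describes the results. A discussion follows. Appendix 1 constructs wirings with no reciprocal connections, and Appendix 2 contains the theorems and their proofs.

\section{Related work}\label{rel}

In \cite{lilli} the feedback weights are random and fixed. In \cite{baldi} the correspondence between forward and error neurons is identified as a separate obstacle, and is avoided by joining a distinct error network to the forward network through random connections. These networks learn in simulations. However, the signal they deliver is not shown to approximate the gradient.

In \cite{kp,akrout} identical increments and weight decay make each feedback weight converge to its feedforward partner. It is pointed out in \cite{kunin} that exactly transposed updates are as questionable as exactly transposed weights. Reciprocal connections are eliminated in \cite{pfa} by passing the errors through an additional population, using a fixed and nearly orthogonal matrix. The input to that population is still the vector of errors of the forward units themselves.

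The predictive coding network of \cite{bogacz} attaches an error node to each value node. In \cite{payeur} the same cells transmit both signals, by multiplexing spikes and bursts. In \cite{max} there are separate representation and error populations, coupled by local connections within each area. The recent construction in \cite{abel} reproduces back-propagation with non-negative activities, assuming transposed top-down connectivity. We use neurons with two compartments, as in \cite{guer}. To our knowledge no earlier result obtains the gradient from error neurons that have no link to the forward neurons of their layer.

Our learning rates have the scaling under which wide networks learn features \cite{mei,nguyen,yang}. Overlaps of activities and of errors are the order parameters of the infinite width analysis of learning rules in \cite{bordelon}. In \cite{shev} it is shown that a subpopulation of a network trained by gradient descent can stand in for the whole. The general finite width bounds in \cite{mei,nguyen,shev} grow at least exponentially with training time. Longer times are reached for one hidden layer in \cite{gwb,gb}, under assumptions on the stability or convergence of the limit. We do not compare with a limiting trajectory, and need no such assumptions.

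The main tool comes from adaptive data analysis. An adaptive procedure with a short description cannot overfit much \cite{dwork}, and a long sequence of averages can be described by a few corrections to a running estimate \cite{hr,gru}. For Gaussian initial weights we integrate the weights out of the density of the trajectory, as is done for spin glass dynamics in \cite{bag}.

\section{The unpaired feedback algorithm}\label{alg}

We first define the network and its updates, then the loss, and finally the assumptions on wiring and initialization.

\subsection{Separate forward and feedback units}

There are $L\ge2$ layers above the input. Layer $l$ has $2n$ units, divided into $n$ forward units $F_l$ and $n$ feedback units $B_l$. For a vector $v$ indexed by a layer, $v^F$ and $v^B$ are its restrictions to the two populations. Products of vectors are coordinatewise. For any vector, $\av v$ is the average of its coordinates, $\|v\|=\av{v^2}^{1/2}$, and $|v|$ is the Euclidean norm. For a matrix, $\|\cdot\|$ is the induced operator norm, which for square matrices is the spectral norm.

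Examples $(x_0^t,y^t)$ are presented at steps $t=1,\dots,N$, where $N\ge2$. The inputs have any dimension and satisfy $|x_0^t|\le1$. Otherwise the sequence is arbitrary. Every unit, of either kind, computes a bottom-up input and an activity:
\begin{equation}\label{ff}
h_l^t=W_l^t\,x_{l-1}^{t,F}+b_l+s\xi_l^t,\qquad x_l^t=\sigma(h_l^t),
\end{equation}
where $x_0^{t,F}$ means $x_0^t$. Every unit below the top layer also computes a top-down input and an error:
\begin{equation}\label{fb}
u_{l-1}^t=R_l^t\,\delta_l^{t,B}+s\zeta_{l-1}^t,\qquad
\delta_{l-1}^t=\big[\sigma'(h_{l-1}^t)\,u_{l-1}^t\big]_{D_{l-1}}.
\end{equation}
The coordinates of $\xi$ and $\zeta$ are independent standard Gaussians, and $s\in[0,1]$ is the noise level. The bracket $[\cdot]_{D_l}$ truncates to $[-D_l,D_l]$, the range of errors that a unit can represent. The non-linearity is continuous and piecewise continuously differentiable, with $|\sigma|,|\sigma'|\le1$. An example is the saturated linearity $\sigma(h)=\max(-1,\min(1,h))$ of \cite{amit}.

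A synapse is updated with the product of the signal it receives and a variable of the unit on which it sits:
\begin{equation}\label{hebb}
\begin{aligned}
W_{l,ij}^{t+1}&=\gamma W_{l,ij}^t+\eta A_{l,ij}\,\delta_{l,i}^t\,x_{l-1,j}^t, && j\in F_{l-1},\\
R_{l,jk}^{t+1}&=\gamma R_{l,jk}^t+\eta \tilde A_{l,jk}\,x_{l-1,j}^t\,\delta_{l,k}^t, && k\in B_l.
\end{aligned}
\end{equation}
Here $\eta>0$ is the time step and $\gamma=1-\eta\kappa\in(0,1]$, where $\kappa\ge0$ is an optional weight decay. The fixed non-negative matrices $A_l,\tilde A_l$ give the learning rates of the synapses, and a zero entry means that the synapse is absent. In the first layer $j$ runs over the input coordinates and $A_{1,ij}=1$. There is no matrix $R_1$.

\medskip\noindent
{\bf Remark 1:} A unit emits a single signal throughout a presentation. No signal overwrites another, so the top-to-bottom sequencing of the updates in \cite{amit} is not needed. Once the activity has propagated, all synapses can be updated together.

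\subsection{Loss function}

Each top layer unit $i$ is assigned a class $c_i$, so that a class is represented by many units. The unit has a local loss $\ell(h,y,c_i)\ge0$, continuous and piecewise continuously differentiable in $h$, with $|\partial_h\ell|\le1$. Its error is
\[
\delta_{L,i}^t=-\partial_h\ell(h_{L,i}^t,y^t,c_i),
\]
and we set $D_L=1$. The one-versus-all hinge loss of \cite{amit} has this form: $\ell=\max(1-h,0)$ if $y=c_i$, and $\ell=\mu\max(1+h,0)$ otherwise, with $0\le\mu\le1$.

The output is read from the forward units, and the loss of the network is
\[
\LL^t=\frac1n\sum_{i\in F_L}\ell(h_{L,i}^t,y^t,c_i).
\]
It involves only forward units. Let $V_l^t$ be the block of $W_l^t$ whose rows lie in $F_l$. The true errors $g_{l,i}^t=-n\,\partial\LL^t/\partial h_{l,i}^t$, for $i\in F_l$, are given by back-propagation:
\begin{equation}\label{bp}
g_L^t=\delta_L^{t,F},\qquad g_{l-1}^t=\sigma'(h_{l-1}^{t,F})\,(V_l^t)^\top g_l^t.
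\end{equation}
If $\delta_l^{t,F}=g_l^t$ for all $l$, the update of the matrices $V_l$ is a step of stochastic gradient descent. To compute $g$, the units must be able to represent it. We will see that with small initial weights this is guaranteed by
\begin{equation}\label{ceil}
D_{l-1}\ge(1+\tau D_l)D_l,\qquad\text{where }\ \tau=\max\Big(1,\ \eta\sum_{k=0}^{N-1}\gamma^k\Big).
\end{equation}
The quantity $\tau$ is the memory time of a synapse. The second term of the maximum is at most $\min(\eta N,1/\kappa)$. Throughout we write
\[
D=\max_lD_l,\qquad K=\tau D^2.
\]

\subsection{Wiring and initialization}

For $l\ge2$ the matrices $A_l$ and $\tilde A_l$ consist of four $n\times n$ blocks, corresponding to the projections
\[
F_{l-1}\to F_l,\qquad F_{l-1}\to B_l,\qquad B_l\to F_{l-1},\qquad B_l\to B_{l-1}.
\]
Let $J$ be the $n\times n$ matrix with all entries $1/n$. We assume that every block $A$ is doubly stochastic and that, for some $\lambda\in(0,1]$,
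\begin{equation}\label{exp}
\|A-J\|\le\lambda.
\end{equation}
No relation between different blocks is assumed. Appendix 1 gives wirings in which each row of each block has $d$ synapses, $\lambda\le4\sqrt{(\log n)/d}$, and no two units are reciprocally connected.

The \emph{parameters} of a unit are its bias, together with its initial input weights if $l=1$ and its class if $l=L$. They are independent across units and identically distributed over the $2n$ units of a layer. For the weights with $l\ge2$ we consider two initializations.
\begin{itemize}
\item \emph{Small:} $|W_{l,ij}^1|\le A_{l,ij}$, $|R_{l,jk}^1|\le\tilde A_{l,jk}$, and every block has norm at most $\lambda$. This includes zero weights and, by Appendix 1, independent random weights of size $1/d$.
\item \emph{Standard:} the weights are independent centered Gaussians with variances $A_{l,ij}$ and $\tilde A_{l,jk}$. For fan-in $d$ this is the usual variance $1/d$.
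\end{itemize}
The wiring, the examples and small initial weights are regarded as fixed. If they are random, they must be independent of the unit parameters, the noise and any Gaussian initial weights, and we condition on them.

\section{Mathematical analysis of unpaired feedback}\label{theory}

Write $\hat W_l^t=W_l^t-\gamma^{t-1}W_l^1$ for the learned part of the weights, and similarly $\hat R_l^t$ and $\hat V_l^t$. In fully connected URFB the learned feedback matrix is exactly the transpose of the learned feedforward matrix. Here the two matrices act on different populations, so we compare their effects. Define the \emph{transport error}
\[
e=\max_{2\le l\le L,\ t\le N}\big\|(\hat R_l^t\delta_l^{t,B})^F-(\hat V_l^t)^\top\delta_l^{t,F}\big\|.
\]

Set $\omega_{rt}=\eta\gamma^{t-1-r}$, so that $\sum_{r<t}\omega_{rt}\le\tau$. An increment in \eqref{hebb} has the form $\eta\diag(a)A\diag(a')$. Replacing $A$ by $J$ and using \eqref{exp} gives
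\begin{equation}\label{low}
\Big\|\hat W_l^t-\frac1n\sum_{r<t}\omega_{rt}\,\delta_l^r(x_{l-1}^{r,F})^\top\Big\|\le\tau D\lambda,\qquad
\Big\|\hat R_l^t-\frac1n\sum_{r<t}\omega_{rt}\,x_{l-1}^r(\delta_l^{r,B})^\top\Big\|\le\tau D\lambda,
\end{equation}
and the same bounds hold for each block. Hence, up to errors of norm at most $K\lambda$,
\[
(\hat R_l^t\delta_l^{t,B})^F\approx\sum_{r<t}\omega_{rt}\,x_{l-1}^{r,F}\av{(\delta_l^r\delta_l^t)^B},\qquad
(\hat V_l^t)^\top\delta_l^{t,F}\approx\sum_{r<t}\omega_{rt}\,x_{l-1}^{r,F}\av{(\delta_l^r\delta_l^t)^F}.
\]
The right hand sides differ only in the population over which the overlap is taken. Therefore
\begin{equation}\label{red}
e\le K(2\lambda+Z),\qquad
Z=\frac1{D^2}\max_{2\le l\le L,\ r<t\le N}\big|\av{(\delta_l^r\delta_l^t)^F}-\av{(\delta_l^r\delta_l^t)^B}\big|.
\end{equation}

The problem is to control $Z$ over the whole course of learning. The results, stated precisely and proved in Appendix 2, are the following.
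\begin{enumerate}
\item \emph{The network computes its own gradient} (Theorem \ref{main} and Corollary \ref{grad}). Fix $L$, $\tau$ and an accuracy $\eps$. There are a noise level $s$ and a constant $C$ such that, with small initial weights and the wiring of Appendix 1,
\[
CN\log n\le d\le n/2\quad\Longrightarrow\quad
P\Big(\max_{l,\ t\le N}\|\delta_l^{t,F}-g_l^t\|>\eps\Big)\le \exp(-n/C).
\]
At fixed depth $C$ is polynomial in $\tau/\eps$. It does not depend on the data or on their dimension.

\item \emph{Standard initial weights have only a polynomial cost} (Theorem \ref{gauss}). The transport error is small once $n$ and $1/\lambda$ are polynomially large in $N$. Without weight decay the network thus retains only the mismatch of the initial weights, as URFB does. With weight decay it computes the gradient after a transient.

\item \emph{The network has the usual guarantee of stochastic gradient descent} (Theorem \ref{learn}). For smooth $\sigma$ and $\ell$ it reaches an approximate stationary point of its expected loss, with polynomial size and in polynomial time at fixed depth.

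\item \emph{Noise is necessary and the number of steps is sharp} (Theorem \ref{sharp}). Theorem \ref{main} covers a number of steps of order $s^2/\lambda^2$. There are small initializations for which the gradient is wrong by a constant after $O\big((1+s^2/\lambda^2)\log(1/\lambda)\big)$ steps, however large $n$ is.
\end{enumerate}

The first result is proved by comparing the network with processes that make no reference to the division into forward and feedback units. In such a process $Z$ is small except with probability exponentially small in $n$. The true network refers to the division in two ways. The wiring and the initial weights perturb the input of each unit slightly, and the noise masks these perturbations. In addition, each overlap is an average over one population only. There are about $N^2$ overlaps, but all of them can be recovered to accuracy $\alpha$ from $O(\alpha^{-2}\log N)$ bits of information about the division. Neither effect is large enough to make an exponentially unlikely event likely.

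\medskip\noindent
{\bf Remark 2:} If the same units emit both signals, as in \cite{amit}, then $Z=0$ and \eqref{red} gives $e\le2K\lambda$ without noise. This uses only \eqref{exp}, and with weight decay it is uniform in $N$. It suggests an explanation of the pruning experiment: the bound depends on the expansion of the two graphs and not on the number of edges they share.

\medskip\noindent
{\bf Remark 3:} The update rule need not be symmetric at any synapse. Suppose there are $k$ types of synapse, each with its own wiring satisfying \eqref{exp}. Let type $m$ use the rule $f_m(\mathrm{pre})\tilde f_m(\mathrm{post})$, where $|f_m(a)|,|\tilde f_m(a)|\le|a|$ and $\sum_mf_m(a)\tilde f_m(a')=aa'$. For example, one type may be plastic only when the postsynaptic variable is positive, and another only when it is negative. Then \eqref{low} holds with $k\lambda$ in place of $\lambda$. So does Theorem \ref{main}, whose proof uses the updates for $l\ge2$ only through \eqref{low}.

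\section{Discussion}

Hebbian feedback has been understood as a way of keeping pairs of synapses equal. We have shown that it computes the gradient in networks that contain no pairs of synapses and no pairs of neurons. It suffices that the neurons projecting downward have the same distribution of parameters as those projecting upward, and sample their inputs from the same sources. Development would then have to specify only cell types and wiring statistics. In particular, the absence of reciprocal connections or of matched error neurons does not by itself rule out gradient computation in a circuit.

Several limitations remain. The fan-in grows with the number of steps. Theorem \ref{sharp} shows that a restriction of this kind is unavoidable when the populations may start with a systematic offset of size $\lambda$. We do not know whether it is needed for centered random initial weights. The bound on the transport error is polynomial in $L$, $\tau$ and $D$, but passing from it to the gradient multiplies by the norms of the weight matrices. Moreover, the ranges \eqref{ceil} that accommodate every training sequence are doubly exponential in the depth. The constants are not meant to be practical, and we report no simulations.

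Finally, each unit still holds two internal variables, and activities and weights take both signs. Real forward and feedback neurons also differ in their properties. It would be of interest to know whether homeostatic mechanisms could create and maintain the statistical agreement that is assumed here at initialization.

\section*{Appendix 1: Networks without reciprocal connections}

Let $d\le n/2$ and index every population by $\mathbb Z_n$. Choose two disjoint subsets $S,\tilde S\subset\mathbb Z_n$ of size $d$, uniformly at random. Let $i$ belong to layer $l$ and $j$ to layer $l-1$. In the two feedforward blocks, connect $j$ to $i$ if $i-j\in S$. In the two feedback blocks, connect $i$ to $j$ if $i-j\in\tilde S$. Give every synapse the rate $1/d$. The blocks are doubly stochastic, and no two units are reciprocally connected.

A feedforward block $A$ is circulant, so
\[
\|A-J\|=\max_{k\ne0}\Big|\frac1d\sum_{a\in S}\exp(2\pi\mathrm ika/n)\Big|.
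\]
Hoeffding's inequality holds for sampling without replacement \cite{hoeff}. Thus the real and imaginary parts of each average exceed $\lambda/\sqrt2$ in absolute value with probability at most $2\exp(-d\lambda^2/4)$ each. The same applies to $\tilde S$. For $\lambda=4\sqrt{(\log n)/d}$ a union bound gives \eqref{exp} with probability at least $1-8n^{-3}$.

Now give the synapses of a block independent, symmetrically distributed weights in $[-1/d,1/d]$. An $n\times n$ matrix with fixed magnitudes and independent random signs has norm greater than $\lambda$ with probability at most $2n\exp(-\lambda^2/(2v))$, where $v$ is the largest sum of squares in a row or column \cite{tropp}. Here $v\le1/d$, so the probability is at most $2n^{-7}$. Such an initialization is therefore small with high probability.

\section*{Appendix 2: Theorems and proofs}

A \emph{history} consists of the unit parameters, followed for $t=1,\dots,N$ by the vectors
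\[
h_1^t,\dots,h_L^t,\ u_{L-1}^t,\dots,u_1^t
\]
in this order. The activities, the errors and $Z$ are functions of the history that do not involve the weights. We denote by $P$ the law of the history of the network. The $2(L-1)$ matrices $W_l,R_l$ with $l\ge2$ are called \emph{pathways}.

\begin{lem}\label{exch}
If a law $Q$ on histories is invariant under permutations of the $2n$ units of each layer, then $Q(Z>z)\le LN^2\exp(-nz^2/8)$ for all $z>0$.
\end{lem}

\begin{proof}
Fix $l$ and $r<t$, and let $q=\delta_l^r\delta_l^t/D^2$. Choose any bijection $i\mapsto i'$ from $F_l$ to $B_l$. Exchanging each $i$ with $i'$ independently with probability $1/2$ preserves $Q$. Hence $\av{q^F}-\av{q^B}$ has the law of $\frac1n\sum_i\pm(q_i-q_{i'})$, with independent fair signs. Since $|q_i-q_{i'}|\le2$, Hoeffding's inequality shows that its absolute value exceeds $z$ with probability at most $2\exp(-nz^2/8)$. There are at most $LN^2/2$ choices of $(l,r,t)$.
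\end{proof}

\subsection*{Small initial weights}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Assume a small initialization, let $s,\eps\in(0,1]$, and suppose
\[
\frac1{\lambda^2}\ge\frac{CLK^4}{s^2\eps^2}\,N,\qquad n\ge\frac{CL^2K^6}{s^2\eps^4}\,N\log N.
\]
Then, for every training sequence, $P(e>\eps)\le\exp\big(-n\eps^2/(200K^2)\big)$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
Put
\[
z=\frac{\eps}{2K},\qquad\alpha=\frac{sz}{30K\sqrt{LN}}.
\]
For $C$ large enough the hypotheses give
\begin{equation}\label{par}
\lambda\le\alpha,\qquad 7L\alpha^{-2}\log N\le nz^2/25.
\end{equation}
In particular $2\lambda\le z$. By \eqref{red} it suffices to show that $P(Z>z)\le\exp(-nz^2/50)$.

\emph{Step 1: a short description of the overlaps.} For each pathway define vectors $q^{rt}\in[-1,1]^{2n}$, $r<t$, and a vector $\pi^*$, all indexed by the presynaptic layer:
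\[
\text{for }W_l:\quad q^{rt}=x_{l-1}^rx_{l-1}^t,\quad\pi^*=2\cdot\mathbf 1_{F_{l-1}};\qquad\quad
\text{for }R_l:\quad q^{rt}=\delta_l^r\delta_l^t/D^2,\quad\pi^*=2\cdot\mathbf 1_{B_l}.
\]
Then $\av{\pi^*q^{rt}}$ is the average of $q^{rt}$ over the presynaptic population. The vectors $q^{rt}$ are known by the time the pathway is used at step $t$.

Each pathway maintains an estimate $\pi$ of $\pi^*$, initially the constant vector $\mathbf1$. Just before the pathway is used at step $t$, repeat the following as long as possible. Find the smallest $r<t$ with $|\av{(\pi^*-\pi)q^{rt}}|>\alpha$, and add $\pm\alpha q^{rt}$ to $\pi$, with the sign of that average. Record the correction as the triple $(r,t,\pm)$.

A correction decreases $\|\pi^*-\pi\|^2$ by at least $2\alpha^2-\alpha^2\|q^{rt}\|^2\ge\alpha^2$, and this quantity starts at $1$. So, on every history, a pathway makes at most $\alpha^{-2}$ corrections in all. Whenever the pathway is used,
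\begin{equation}\label{acc}
|\av{\pi q^{rt}}-\av{\pi^*q^{rt}}|\le\alpha\qquad\text{for all }r<t.
\end{equation}
Let $\Theta$ be the set of all assignments of a list of at most $\alpha^{-2}$ triples to each pathway, and let $\hat\theta\in\Theta$ be the recorded assignment. There are $N(N-1)<N^2$ triples, so there are at most $N^{2/\alpha^2}$ lists, and
\begin{equation}\label{count}
\log|\Theta|\le4L\alpha^{-2}\log N.
\end{equation}

\emph{Step 2: a change of measure.} Let $\tilde Q$ be the law of the history when, for $l\ge2$, the inputs $W_l^tx_{l-1}^{t,F}$ in \eqref{ff} and $R_l^t\delta_l^{t,B}$ in \eqref{fb} are replaced by
\begin{equation}\label{sur}
\sum_{r<t}\omega_{rt}\,\delta_l^r\av{\pi q^{rt}}\qquad\text{and}\qquad D^2\sum_{r<t}\omega_{rt}\,x_{l-1}^r\av{\pi q^{rt}},
\end{equation}
respectively, each with the current $\pi$ of its pathway.

Evaluate a true input and its replacement on the same history. The initial weights contribute at most $D\lambda$ to the norm of their difference. The approximation \eqref{low} contributes at most $K\lambda$, and \eqref{acc} contributes at most $K\alpha$. So the difference has norm at most $3K\alpha$, and squared Euclidean norm at most $18nK^2\alpha^2$.

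Under both $P$ and $\tilde Q$, each vector of the history is conditionally Gaussian with covariance $s^2I$ given the earlier ones. Two such Gaussian densities $\phi,\tilde\phi$, with means differing by $m$, satisfy $\int\phi^2/\tilde\phi=\exp(|m|^2/s^2)$. At most $2LN$ of the conditional laws have been changed. Integrating the vectors out from last to first gives
\[
\E_{\tilde Q}\Big[\Big(\frac{dP}{d\tilde Q}\Big)^2\Big]\le\exp\Big(\frac{36LNnK^2\alpha^2}{s^2}\Big)=\exp(nz^2/25).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
P(Z>z)^2\le\exp(nz^2/25)\,\tilde Q(Z>z).
\end{equation}

\emph{Step 3: removing the division into populations.} For a fixed $\theta\in\Theta$, define $Q_\theta$ in the same way as $\tilde Q$, but with the corrections prescribed in advance. That is, at step $t$ a pathway uses \eqref{sur} with
\[
\pi=\mathbf1+\alpha\sum\pm q^{rt'},
\]
where the sum is over the triples $(r,t',\pm)$ in its list with $t'\le t$. Permuting the units of a layer permutes the coordinates of $\pi$ and $q^{rt}$ together, and leaves $\av{\pi q^{rt}}$ unchanged. Apart from these averages, the input of a unit depends only on the data and on its own parameters, noise and past. This is also true of $h_1^t$. Since the parameters are i.i.d.\ within each layer, $Q_\theta$ satisfies the hypothesis of Lemma \ref{exch}.

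On the histories with $\hat\theta=\theta$, all conditional means under $\tilde Q$ and $Q_\theta$ agree, and hence so do the densities. Therefore
\[
\tilde Q(Z>z)=\sum_\theta Q_\theta(Z>z,\ \hat\theta=\theta)\le|\Theta|\,LN^2\exp(-nz^2/8).
\]
Since $\log(LN^2)\le3L\log N$, \eqref{count} and \eqref{par} give $\log(|\Theta|LN^2)\le nz^2/25$. Substituting in \eqref{cs},
\[
P(Z>z)^2\le\exp\Big(nz^2\Big(\frac2{25}-\frac18\Big)\Big)\le\exp(-nz^2/25).\qedhere
\]
\end{proof}

The next lemma passes from the transport error to the gradient, for either initialization. Let $\rho$ be the largest norm of a block of the initial weights with $l\ge2$, and let $M_t=\max(1,\|V_2^t\|,\dots,\|V_L^t\|)$.

\begin{lem}\label{prop}
Outside an event of probability $LN\exp(-n/2)$, at every step $t$ for which $|g_{l,i}^t|\le D_l$ for all $l,i$,
\[
\max_l\|\delta_l^{t,F}-g_l^t\|\le LM_t^L\big(e+2s+2D\rho\gamma^{t-1}\big).
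\]
If \eqref{ceil} holds and $\gamma^{t-1}|W_{l,ij}^1|\le A_{l,ij}$ for all $l\ge2$ and all $i,j$, then the condition on $g^t$ holds and $M_t\le1+\tau D$.
\end{lem}

\begin{proof}
By Gaussian concentration, each $\|\zeta_l^{t,F}\|$ exceeds $2$ with probability at most $\exp(-n/2)$. Assume none does. Truncation is $1$-Lipschitz and leaves $g_{l-1}^t$ unchanged. So by \eqref{fb} and \eqref{bp},
\[
\|\delta_{l-1}^{t,F}-g_{l-1}^t\|\le\|u_{l-1}^{t,F}-(V_l^t)^\top g_l^t\|\le e+2s+2D\rho\gamma^{t-1}+M_t\|\delta_l^{t,F}-g_l^t\|.
\]
The first claim follows by iterating from $\delta_L^{t,F}=g_L^t$. Under the additional hypotheses, $|V_{l,ij}^t|\le(1+\tau D_l)A_{l,ij}$. The blocks of $A_l$ are doubly stochastic, so $\|V_l^t\|\le1+\tau D_l$ and $\max_j|g_{l-1,j}^t|\le(1+\tau D_l)\max_i|g_{l,i}^t|$. The second claim now follows from \eqref{ceil}.
\end{proof}

Below, $C_L$ denotes constants that depend only on $L$.

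\begin{cor}\label{grad}
Assume a small initialization and equality in \eqref{ceil}, and let $\eps\in(0,1]$. There are $s>0$ and $C'$, depending only on $L,\tau,\eps$ and satisfying $1/s,\,C'\le(2\tau/\eps)^{C_L}$, such that if $\lambda^{-2}\ge C'N$ and $n\ge C'N\log N$ then
\[
P\Big(\max_{l,\ t\le N}\|\delta_l^{t,F}-g_l^t\|>\eps\Big)\le\exp(-n/C').
\]
\end{cor}

\begin{proof}
We have $D,K\le(2\tau)^{C_L}$. Set $s=\eps'=\eps/(5L(1+\tau D)^L)$, and apply Theorem \ref{main} with accuracy $\eps'$. Its hypotheses imply $D\rho\le D\lambda\le\eps'$. Lemma \ref{prop} then bounds the maximum by $\eps$, except with probability $\exp(-n\eps'^2/(200K^2))+LN\exp(-n/2)$. A sufficiently large absolute multiple $C'$ of $L^2K^6/\eps'^6$ meets the hypotheses and makes this sum at most $\exp(-n/C')$.
\end{proof}

For the wiring of Appendix 1, both conditions hold when $16C'N\log n\le d\le n/2$.

\subsection*{Standard initial weights}

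Standard initial weights change the inputs by amounts of order one, which weak noise cannot mask. Instead we integrate them out. This is possible because each weight enters the input of only one unit.

\begin{thm}\label{gauss}
There is an absolute constant $C$ such that, for the standard initialization, every $s\in(0,1]$ and every training sequence,
\[
\E[e^2]\le\frac{CLK^5N^3}{s^4}\Big(\lambda+\frac{\log 2n}{n}\Big).
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{gauss}]
\emph{Step 1: the density of the history.} Let $i$ range over the pairs consisting of a pathway and a unit that receives it. There are at most $4Ln$ of them. For each pathway write $A_{ij}$ for the rates and $U_{ij}$ for the initial weights. Define the following time series in $\R^N$. The input $o_i$ is $h-b$ for a feedforward pathway and $u$ for a feedback pathway. Correspondingly, the signal $v_j$ of presynaptic unit $j$ is $x$ or $\delta$, and the postsynaptic factor $a_i$ is $\delta$ or $x$. For a positive semidefinite $N\times N$ matrix $G$ put
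\[
m_i(G)^t=\sum_{r<t}\omega_{rt}\,a_i^rG_{rt},\qquad\Sigma(G)=s^2I+\Gamma G\Gamma,\qquad\Gamma=\diag(\gamma^{t-1}).
\]
With $G_i=\sum_jA_{ij}v_jv_j^\top$, equations \eqref{ff}--\eqref{hebb} say that
\[
o_i^t=m_i(G_i)^t+\gamma^{t-1}\sum_jU_{ij}v_j^t+\text{Gaussian noise of variance }s^2.
\]
Given the initial weights, the density of the history is a product of one-dimensional Gaussian densities. Fix a history, which fixes all $o_i,v_j,a_i$. The row $(U_{ij})_j$ occurs only in the $N$ factors belonging to $i$. Integrating over the independent rows gives the density
\[
p=p_1\prod_i\phi_{\Sigma(G_i)}(z_i),\qquad z_i=o_i-m_i(G_i).
\]
Here $\phi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$, and $p_1$ collects the factors for $h_1$. Densities are taken relative to the law of the unit parameters times Lebesgue measure.

Factor each $\phi_{\Sigma(G_i)}(z_i)$ into its successive conditional densities. The $t$-th factor is a Gaussian density in $o_i^t$. Its mean and variance depend only on the earlier coordinates of $o_i$ and $a_i$ and on the leading $t\times t$ block of $G_i$. These are all known before $o_i^t$ is generated. So the factors are the conditional laws under $P$, and the standardized residuals are independent standard Gaussians. In particular $z_i^\top\Sigma(G_i)^{-1}z_i$ has the $\chi^2_N$ law. The entries of $G_i$ are at most $D^2$ in absolute value, so $\Sigma(G_i)\preceq2ND^2I$, and
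\begin{equation}\label{four}
(\E|z_i|^4)^{1/2}\le4N^2D^2.
\end{equation}

\emph{Step 2: comparison laws.} Consider the positive semidefinite matrices with entries in $[-D^2,D^2]$. Partition this set by cubes of side $D^2/n$, and choose one matrix from each non-empty part. Let $\Theta$ be the set of assignments of a chosen matrix to each pathway, so that $\log|\Theta|\le2LN^2\log2n$.

Define $q_\theta$ by replacing each $G_i$ in $p$, in both the mean and the covariance, by the matrix that $\theta$ assigns to its pathway. The factorization above shows that $q_\theta$ is a probability density. Under its law $Q_\theta$ the units of each layer are i.i.d., so Lemma \ref{exch} applies.

Let $\hat\theta$ assign to each pathway the representative $G'$ of $\frac1n\sum_jv_jv_j^\top$, and let $\Delta_i$ be the Frobenius norm of $G_i-G'$. Then $\Delta_i\le2ND^2$. Applying \eqref{exp} to each of the $N^2$ entries gives, within each pathway,
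\begin{equation}\label{del}
\av{\Delta^2}^{1/2}\le ND^2(\lambda+1/n).
\end{equation}

Write $\Sigma=\Sigma(G_i)$, $\Sigma'=\Sigma(G')$ and $m=m_i(G_i)-m_i(G')$. We have $|m|\le\tau D\Delta_i$ and $\Sigma,\Sigma'\succeq s^2I$. The Frobenius norm of $\Sigma'-\Sigma$ is at most $\Delta_i$. Hence
\[
\log\frac{\det\Sigma'}{\det\Sigma}\le\operatorname{tr}\big(\Sigma^{-1}(\Sigma'-\Sigma)\big)\le\frac{\sqrt N\Delta_i}{s^2},\qquad
\|\Sigma'^{-1}-\Sigma^{-1}\|\le\frac{\Delta_i}{s^4}.
\]
It follows that
\[
\log\frac{\phi_\Sigma(z_i)}{\phi_{\Sigma'}(z_i+m)}\le\frac{\sqrt N\Delta_i}{2s^2}+\frac{\Delta_i|z_i|^2}{2s^4}+\frac{|z_i||m|}{s^2}+\frac{|m|^2}{2s^2}\le\frac{\Delta_i}{s^4}\big(|z_i|^2+2NK^2\big).
\]
Let $Y$ be the sum over $i$ of the last expression, so that $\log(p/q_{\hat\theta})\le Y$. By \eqref{four}, \eqref{del} and Cauchy--Schwarz,
\[
\E Y\le24LnN^3K^3s^{-4}(\lambda+1/n).
\]

\emph{Step 3: conclusion.} Let $f=nZ^2/16$. Lemma \ref{exch} gives $Q_\theta(\exp f>y)\le LN^2y^{-2}$ for $y>1$, so $\E_{Q_\theta}\exp f\le2LN^2$. Since $q_{\hat\theta}\le\sum_\theta q_\theta$ pointwise, Jensen's inequality gives
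\[
\E f-\E Y\le\log\E\exp(f-Y)\le\log\int q_{\hat\theta}\exp f\le\log(2LN^2|\Theta|).
\]
Thus $\E Z^2\le CLN^3K^3s^{-4}(\lambda+n^{-1}\log2n)$. The theorem follows from \eqref{red} and $\lambda^2\le\lambda$.
\end{proof}

To obtain the gradient, assume \eqref{ceil} and $\kappa>0$, and let $\eps\le1$. Let $w_0$ be the largest ratio $|U_{ij}|/A_{ij}$ over the synapses of all pathways, so that $\rho\le w_0$. For $t-1\ge(\eta\kappa)^{-1}\log(w_0/\eps)$, Lemma \ref{prop} gives, outside its exceptional event,
\[
\max_l\|\delta_l^{t,F}-g_l^t\|\le L(1+\tau D)^L(e+2s+2D\eps).
\]
For the wiring of Appendix 1, $w_0=O(\sqrt{d\log(Ln)})$ with high probability. The transient is therefore logarithmic in the size of the network.

\subsection*{Descent on the expected loss}

Write the weights onto forward units as $V_{l,ij}=A_{l,ij}w_{l,ij}$, and give the vector $w$ the norm
\[
|w|_*^2=\frac1n\sum_l\sum_{i\in F_l}\sum_jA_{l,ij}w_{l,ij}^2.
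\]
In this geometry the gradient of $\LL^t$ has entries $-g_{l,i}^tx_{l-1,j}^t$, with no factor that vanishes with the width. For i.i.d.\ examples, let $\RR(w)$ be the expectation of the loss over a new example and new noise.

\begin{thm}\label{learn}
Assume i.i.d.\ examples, $\kappa=0$, a small initialization and equality in \eqref{ceil}. Assume that $\sigma$ and $\ell$ have continuous second derivatives in $h$, bounded by $1$. For every $\eps\in(0,1/2]$ there are $N,\eta,s$ with $N,1/s\le\eps^{-C_L}$ such that, whenever $n,1/\lambda\ge\eps^{-C_L}$,
\[
\frac1N\sum_{t=1}^N\E|\nabla\RR(w^t)|_*^2\le\big(1+2\,\E\RR(w^1)\big)\,\eps.
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{learn}]
We combine Corollary \ref{grad} with the usual descent argument \cite{gl}. The update is $w^{t+1}=w^t+\eta v^t$, where $v_{l,ij}^t=\delta_{l,i}^tx_{l-1,j}^t$. Write $v^t=-\nabla\LL^t+\beta^t$. Given the past, $\nabla\LL^t$ has mean $\nabla\RR(w^t)$. Since $\sum_jA_{l,ij}(x_{l-1,j}^t)^2\le1$,
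\[
|\beta^t|_*^2\le\sum_l\|\delta_l^{t,F}-g_l^t\|^2\le4LD^2.
\]

On the segment from $w^t$ to $w^{t+1}$ we have $|w_{l,ij}|\le2K$ and $|v_{l,ij}^t|\le K$ for $l\ge2$. Let $p_l$ and $p_l'$ be the suprema of the absolute first and second derivatives of $h_{l,i}$ in the direction $v^t$, over the segment, the forward units, the examples and the noise. Then $p_1\le K$, $p_1'=0$, and
\[
p_l\le K+2Kp_{l-1},\qquad p_l'\le2K(p_{l-1}+p_{l-1}^2+p_{l-1}').
\]
By induction $p_l\le(3K)^l$ and $p_l'\le(3K)^{2l}$. So the second derivative of $\RR$ in this direction is at most $2(3K)^{2L}$. Taylor's formula gives
\[
\E\RR(w^{t+1})\le\E\RR(w^t)-\frac\eta2\E|\nabla\RR(w^t)|_*^2+\frac\eta2\E|\beta^t|_*^2+\eta^2(3K)^{2L}.
\]
Summing over $t$ and using $\RR\ge0$,
\[
\frac1N\sum_t\E|\nabla\RR(w^t)|_*^2\le\frac{2\,\E\RR(w^1)}{\eta N}+\max_t\E|\beta^t|_*^2+2\eta(3K)^{2L}.
\]
Take $\eta N=1/\eps$. Then $\tau=1/\eps$, and $K$ is polynomial in $1/\eps$ and independent of $N$. With $N=\lceil4(3K)^{2L}/\eps^2\rceil$ the last term is at most $\eps/2$. Corollary \ref{grad}, with accuracy $\sqrt{\eps/(4L)}$, bounds the middle term by $\eps/4+4LD^2\exp(-n/C')$. Its hypotheses hold, and this bound is at most $\eps/2$, once $n$ and $1/\lambda$ exceed $\eps^{-C_L}$.
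\end{proof}

\subsection*{The role of noise}

\begin{thm}\label{sharp}
There are absolute constants $c,C>0$ with the following property. Let $0<\lambda\le c$ and $0\le s\le c/\sqrt{\log(1/\lambda)}$. Take $L=3$, the saturated linearity, the hinge loss, $\kappa=1/2$ and $(D_1,D_2,D_3)=(21,3,1)$, so that $\tau\le2$ and \eqref{ceil} holds. For every $n$ and every wiring there are a time step, a training sequence, unit parameters and a small initialization such that
\[
P\Big(\|\delta_1^{N,F}-g_1^N\|\ge\frac1{25}\Big)\ge\frac12\qquad\text{for some }\ N\le C\Big(1+\frac{s^2}{\lambda^2}\Big)\log\frac1\lambda.
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $c_0\le1/2$ be a small constant, and put $\eta=c_0\min(1,\lambda^2/s^2)$, with $\eta=c_0$ if $s=0$. Let $N$ be the first $t$ with $\lambda(1+\eta/2)^{t-1}\ge1/4$. Then $\lambda(1+\eta/2)^{N-1}\le1/3$, and $N$ satisfies the stated bound with $C$ depending only on $c_0$.

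The input is $(1,0)$ for $t<N$ and $(0,1)$ for $t=N$. All first layer units have initial weights $(b,0)$. The biases are $0$ in layers 1 and 2, and $-b$ in layer 3. All examples and top layer units have the same class. Choose $b$ so large that, with probability at least $0.99$, we have $x_1^t=\mathbf1$ and $\delta_1^t=0$ for $t<N$, and $\delta_3^t=\mathbf1$ for $t\le N$. We work on this event. The initial weights of the projections $F_1\to F_2$, $F_2\to F_3$ and $B_3\to F_2$ are $\lambda$ times their rates. All other initial weights with $l\ge2$ are zero. This initialization is small.

Fix a unit in layer 2. Its incoming feedforward weights equal their rates times a common number $w^t$. Its incoming feedback weights equal their rates times a common number $v^t$. For $t<N$,
\[
h^t=w^t+s\xi^t,\qquad u^t=v^t+s\zeta^t,\qquad w^{t+1}=\gamma w^t+\eta\delta^t,\qquad v^{t+1}=\gamma v^t+\eta x^t.
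\]
Initially $w^1=v^1=\lambda$ for a forward unit and $w^1=v^1=0$ for a feedback unit. As long as $|h^t|,|u^t|<1$ we have $x^t=h^t$ and $\delta^t=u^t$. Then $a_\pm=(w\pm v)/2$ satisfy
\[
a_+^{t+1}=\Big(1+\frac\eta2\Big)a_+^t+\frac{\eta s}2(\zeta^t+\xi^t),\qquad
a_-^{t+1}=\Big(1-\frac{3\eta}2\Big)a_-^t+\frac{\eta s}2(\zeta^t-\xi^t).
\]
Run these linear recursions up to step $N$. Call the unit \emph{good} if $|a_+^t-\E a_+^t|$, $|a_-^t|$, $s|\xi^t|$ and $s|\zeta^t|$ are at most $0.01$ for all $t\le N$. Since $0\le\E a_+^t\le1/3$, a good unit stays in the linear range and follows the recursions.

The process $(1+\eta/2)^{1-t}(a_+^t-\E a_+^t)$ is a martingale with variance at most $\eta s^2/2\le c_0\lambda^2/2$, and $(1+\eta/2)^{t-1}\le1/\lambda$. The other three quantities are absolute values of centered Gaussians with variance at most $s^2$. By Kolmogorov's inequality and a union bound, a unit fails to be good with probability at most
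\[
p=10^4c_0+6N\exp\big(-10^{-4}/(2s^2)\big),
\]
where the second term is zero if $s=0$. We have $N\le2C\lambda^{-3}$ and $s^2\le c^2/\log(1/\lambda)$. So $p$ is as small as we wish if we choose first $c_0$ and then $c$.

Now consider step $N$. The weights from a forward unit of layer 2 to $F_3$ are their rates times $v$. The weights leaving a feedback unit of layer 2 are their rates times $w$. Hence, for doubly stochastic blocks $A$ and $\tilde A$,
\[
g_2=\sigma'(h_2^F)\,v^F,\qquad g_1=\sigma'(s\xi_1^F)\,A^\top(w^Fg_2),\qquad u_1^F=\tilde A(w\delta_2)^B+s\zeta_1^F.
\]
A good unit has $|h|\le|w|+s|\xi|<1$. If it is a forward unit, then $w,v\ge0.23$, so $wg_2\ge0.052$. If it is a feedback unit, then $|w|\le0.02$ and $|\delta_2|\le0.03$, so $|w\delta_2|\le0.001$. For every unit these products are at most $21$ in absolute value. Also $\sigma'(s\xi_{1,j})=1$ except with probability $s^2$. Doubly stochastic matrices preserve averages, and $|\delta_{1,j}|\le|u_{1,j}|$. Therefore
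\[
\|g_1-\delta_1^F\|\ge\av{g_1}-\av{\delta_1^F}\ge0.051-Y,
\]
where $Y\ge0$ and $\E Y\le43p+21s^2+s$. For small $c_0$ and $c$, Markov's inequality gives $Y\le0.01$ with probability at least $0.9$. This proves the theorem.
\end{proof}

\end{document}
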